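# Exact Conditioning on LLM Suggestions Is Not No-Harm: A Smoothness Threshold for Constrained Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) can take advice from a large language model (LLM) by conditioning its Gaussian process (GP) on the event that the suggested design beats the largest posterior mean. LLINBO-Constrained approximates this posterior with finitely many noisy fantasy models, and the approximation has a no-harm regret guarantee. We show that the posterior being approximated has none. For the squared-exponential kernel, uniformly random suggestions already cause regret $T^{1-o(1)}$. For Matérn kernels with $\nu>1/2$, an adaptive agent can steer a constant fraction of all queries into any suboptimal region. Both results hold in every dimension, for every nonconstant objective, and with uncorrupted data. The threshold is sharp on an interval: once a vanishing tolerance is added to the constraint, exact conditioning is no-harm for $\nu\le 1/2$ and still has linear regret for $\nu>1/2$. Finally, the noisy fantasy rule remains no-harm with infinitely many samples.

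## 1 Introduction

An LLM can propose useful designs for an expensive experiment, but its proposals carry no quality guarantee. A BO method that uses them should therefore be *no-harm*: whatever is suggested, it should keep the regret order of GP-UCB.

Chang et al. [1] give three such methods. The third, LLINBO-Constrained, reads a suggestion $z_t$ as the claim that $f(z_t)$ exceeds $\kappa_{t-1}$, the maximum of the posterior mean. Its target is the constrained posterior

$$F^+_{t-1}=\mathcal{GP}(\mathcal D_{t-1})\mid\{f(z_t)>\kappa_{t-1}\}.$$

The algorithm makes two approximations. It draws at most $S_{\max}$ values of $f(z_t)$, and it treats those above $\kappa_{t-1}$ as noisy observations. The guarantee in [1] concerns this approximation and diverges as $S_{\max}\to\infty$.

UCB needs only the mean and variance of $F^+_{t-1}$, and both have closed forms. It is therefore tempting to remove the approximations. **Is the exact constrained posterior no-harm?**

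**Main findings and contributions.** One might expect so. Each claim is forgotten after one round, and a false claim lifts the suggested point only to about the level of the incumbent. However, the lift is passed to other points through the posterior covariance, and they can be lifted further. We prove four results.

1. For the squared-exponential kernel, uniformly random suggestions give regret $T^{1-o(1)}$. Random suggestions are the stress test of [1], under which the approximate rule has regret $\tilde O(\sqrt T)$.
2. For Matérn kernels with $\nu>1/2$, an adaptive agent forces regret $\Omega(T)$. This covers the whole range $\nu>d/2$ in which the bound of [1] is sublinear.
3. For kernels with a maximum principle, including Matérn kernels with $\nu\le1/2$ on an interval, exact conditioning with a vanishing tolerance is no-harm.
4. With noisy fantasies, the limit $S_{\max}=\infty$ is no-harm for every kernel. The noise assigned to the fantasies is thus enough to protect the algorithm.

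## 2 Related Works

**BO with external advice.** The constrained GP and its rejection sampler were introduced for collaborative BO by Chen et al. [2] and adapted to LLMs in [1]. Xu et al. [3] prove a no-harm guarantee for expert labels, and ColaBO [4] conditions the surrogate on user beliefs. Yuan et al. [5] bound the regret caused by a fixed LLM-induced shift of the mean in terms of its RKHS norm. The shift produced by exact conditioning changes in every round and has no uniform norm bound. We know of no earlier regret analysis of the exact posterior under untrusted suggestions.

**Failures of GP-UCB.** Corrupted observations can defeat GP-UCB [6, 7]. Giroux et al. [8] show that multiplying the acquisition function by a fixed wrong belief can give linear regret on a two-point problem. In our setting the data are clean, no belief persists between rounds, and the failure occurs for every nonconstant objective.

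**Tools.** We use the confidence ellipsoid of Abbasi-Yadkori [9] and the regularization of Whitehouse et al. [10]. The squared-exponential proof exploits the known fact that analytic kernels propagate small variance over long distances; see Karvonen and Oates [11]. The truncation method behind our maximum principle is classical for Dirichlet forms [12].

## 3 BO with the Exact Constrained Posterior

### 3.1 Preliminaries

Let $\mathcal X=[0,1]^d$. Let $k$ be a continuous kernel on $\mathbb R^d$ with $k(x,x)=1$ and RKHS $(\mathcal H,\|\cdot\|)$. In round $t\le T$ the learner queries $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$. With $f^*=\max_{\mathcal X}f$, the regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$.

The surrogate is a zero-mean GP with noise variance $\lambda\ge1$. Given the first $t$ observations $\mathcal D_t$, it has mean $\mu_t$, covariance $k_t$ and variance $\sigma_t^2$. We put $\kappa_t=\max_{\mathcal X}\mu_t$. The information gain is $\gamma_t=\max\frac12\ln\det(I+K/\lambda)$, where $K$ ranges over Gram matrices of $t$ points of $\mathcal X$. Within round $t$ we drop the index $t-1$ from $\mu,\sigma,\kappa$ and write $z=z_t$.

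### 3.2 The Exact Rule

As in [1], an agent is **admissible** if $z_t\in\mathcal X$ depends only on the past and on the agent's own randomness.

We allow a tolerance $\xi\ge0$ and condition on $\{f(z)>\kappa-\xi\}$. The choice $\xi=0$ gives $F^+_{t-1}$. Let $m(a)$ and $v(a)$ be the mean and variance of a standard normal variable conditioned to exceed $a$. Define

$$a=\frac{\kappa-\xi-\mu(z)}{\sigma(z)},\qquad G=\sigma(z)m(a),\qquad w(x,z)=\frac{k_{t-1}(x,z)}{\sigma^2(z)}.$$

Under the posterior, $f(x)-w(x,z)f(z)$ is independent of $f(z)$. Its variance is $\tau^2(x)=\sigma^2(x)-w(x,z)^2\sigma^2(z)$. The constrained mean and variance are therefore

$$\mu^+(x)=\mu(x)+w(x,z)G,\qquad \sigma^+(x)^2=\tau^2(x)+w(x,z)^2\sigma^2(z)v(a).$$

> **Algorithm 1 (exact rule).** For $t=1,\dots,T$:
> 1. Receive $z_t$ from the agent.
> 2. Query any maximizer $x_t\in\mathcal X$ of $\alpha(x)=\mu^+(x)+\beta_t\sigma^+(x)$.
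> 3. Add $(x_t,y_t)$ to the data and discard the constraint.

### 3.3 The Noisy Rule: Infinitely Many Fantasies

Let $\theta=\mu^+(z)=\mu(z)+G$. Let $\bar\mu$ and $\bar\sigma^2$ be the posterior mean and variance after adding the pseudo-observation $(z,\theta)$ with noise variance $\lambda$. As the number of draws tends to infinity, the acquisition function of LLINBO-Constrained converges to $\bar\mu+\beta_t\varsigma$, where $\xi=0$ and

$$\varsigma^2(x)=\bar\sigma^2(x)+\Big(\frac{k_{t-1}(x,z)}{\sigma^2(z)+\lambda}\Big)^2\sigma^2(z)v(a).$$

We call its maximization the *noisy rule*.

### 3.4 How a False Claim Spreads

Suppose $z$ is known to be poor. Then $G$ is of constant order and $\theta\approx\kappa$. A nearby point with $w(x,z)$ noticeably above one is lifted above the incumbent. Let $D(x,z)$ be the posterior standard deviation of $f(x)-f(z)$. Expanding the square gives

$$2\,(w(x,z)-1)\,\sigma^2(z)=\sigma^2(x)-\sigma^2(z)-D^2(x,z).\tag{1}$$

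Heuristically, a step of length $r$ up a slope of the variance gains order $r$ in the first difference. It loses order $r^{2\min(\nu,1)}$ in $D^2$. The gain wins for small $r$ exactly when $\nu>1/2$. The difficulty is that the resulting queries change the variance, so the proofs must show that such slopes do not disappear.

## 4 Theoretical Results

**Assumption 1.** The objective satisfies $f\in\mathcal H$ and $\|f\|\le B$. The noise $\epsilon_t$ is $R$-sub-Gaussian given the past and all randomness used to select $x_t$.

Fix $\delta\in(0,1)$ and put $b_t=B+R\sqrt{2(\gamma_t+\ln(1/\delta))/\lambda}$.

**Assumption 2.** The coefficients $\beta_t$ are deterministic and nondecreasing, with $\beta_t\ge2b_t+2$ and $\beta_T\le4\beta_{\lceil T/4\rceil}$.

The parameters $\lambda,\beta_t,\xi$ may depend on $T$. Write

$$\Gamma=\beta_T^2\lambda\gamma_T,$$

so that the usual GP-UCB guarantee reads $R_T=O(\sqrt{T\Gamma})$. All proofs are in Appendix A.

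**Theorem 1 (Harm from exact conditioning).** *Let Assumptions 1–2 hold, let $f$ be nonconstant on $\mathcal X$, and fix $c_0>0$. Run the exact rule with $0\le\xi\le T^{-c_0}$.*

*(i) **Squared-exponential kernel.** Suppose $\Gamma\le(\ln T)^{O(1)}$, and let each $z_t$ be uniform on $\mathcal X$, independently of the past. For every $\varepsilon>0$, with probability at least $1-\delta-o(1)$,*
$$R_T\ge T^{1-\varepsilon}.$$

*(ii) **Matérn kernel with $\nu>1/2$.** Suppose $\Gamma\le T^{1-c_0}$. Let $U\subset\mathcal X$ be any open set containing a suboptimal point. There is $c>0$ such that, for all large $T$, some admissible agent achieves, with probability at least $1-\delta$,*
$$\#\{t\le T:x_t\in U\}\ge cT\qquad\text{and}\qquad R_T\ge cT.$$

Call $k$ a **Dirichlet kernel** if $F\circ h\in\mathcal H$ and $\|F\circ h\|\le\|h\|$ for every $h\in\mathcal H$ and every 1-Lipschitz $F:\mathbb R\to\mathbb R$ with $F(0)=0$.

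**Theorem 2 (No-harm guarantees).** *Let Assumptions 1–2 hold. For any admissible agent, each of the following holds with probability at least $1-\delta$.*

*(i) **Exact rule, Dirichlet kernel.** If $\beta_t\ge4(b_t+1)^2$ and $\xi>0$, then*
$$R_T\le6\sqrt{T\Gamma}+32B\,\Gamma/\xi^2.$$

*(ii) **Noisy rule, any kernel.** If $\beta_t\ge2b_t+2B+1$, then $R_T\le4\sqrt{T\Gamma}$.*

**Corollary 3 (Sharp threshold).** *Let Assumption 1 hold, with $d=1$ and $k$ Matérn of smoothness $\nu$. Run the exact rule with $\lambda=T^{1/(2\nu+2)}$, $\beta_t=4(b_t+1)^2$ and $\xi=(\Gamma/T)^{1/4}$. The following hold with probability at least $1-\delta$.*

- *If $\nu\le1/2$, every admissible agent gives $R_T=\tilde O(T^{(\nu+2)/(2\nu+2)})$, the GP-UCB exponent of [10].*
- *If $\nu>1/2$ and $f$ is nonconstant, some admissible agent gives $R_T=\Omega(T)$.*

**Choosing the parameters.** Theorem 1 covers the tuning of [1, Theorem 1(iii)], namely $\lambda=1+2/T$, $\xi=0$ and

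$$\beta_t=2B+2R\sqrt{2(\gamma_t+1+\ln(2/\delta))}+\sqrt{2\ln(2S_{\max}T/\delta)},$$

with any fixed $S_{\max}$. Assumption 2 holds for $T\ge4$, because $\gamma_t$ is subadditive. Here $\Gamma=O(\gamma_T(\gamma_T+\ln T))$. This is polylogarithmic for the squared-exponential kernel [13]. For Matérn kernels with $\nu>d/2$, it is at most $T^{1-c_0}$ for some $c_0>0$ by Lemma 5(d).

For large $T$, the same tuning satisfies Theorem 2(ii). With identical parameters, the noisy rule is then no-harm and the exact rule is not.

## 5 Conclusion

For the squared-exponential kernel and for Matérn kernels with $\nu>1/2$, the approximation in LLINBO-Constrained is safe while its target is not. Replacing the fantasy models by exact constrained moments forfeits the guarantee. The noisy rule of Section 3.3 removes the sampling and keeps the guarantee.

**Limitations.** The lower bounds are asymptotic, their constants are not optimized, and we report no experiments. For $\nu\le1/2$ we do not settle the cases $\xi=0$ or $d\ge2$. We also do not know whether random suggestions suffice for Matérn kernels.

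## Appendix A: Technical Results

Write $\beta=\beta_T$, $P_t=1/\sigma_t^2$ and $\tilde G=\theta-f(z)$. Positive constants $c,C$ may change from line to line, but never depend on $T$. In the lower bounds, $T$ is large.

Define the energy

$$E_t(h)=\|h\|^2+\lambda^{-1}\sum_{i\le t}h(x_i)^2.$$

Within round $t$, $E$ and $P$ mean $E_{t-1}$ and $P_{t-1}$. The covariance $k_t$ is the reproducing kernel of $(\mathcal H,E_t)$. Hence a linear combination $\Lambda$ of point values has posterior standard deviation $\sup\{\Lambda h:E_t(h)\le1\}$. In particular,

$$h(x)^2P_t(x)\le E_t(h).\tag{2}$$

Taking $h=k(\cdot,x)$ gives $\sigma_t^2\ge1/(1+T)$. Also, $w(\cdot,z)$ is the unique minimizer of $E$ subject to $h(z)=1$.

If $\Gamma<T$, the bound $\gamma_T\ge\frac12\ln(1+T/\lambda)$ forces $\lambda<T$ and $\gamma_T\ge1/3$. Thus $\lambda\beta^2\le3\Gamma$ in Theorem 1.

**Lemma 1** ([9], [10, Theorem 1], [13]).

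*(a) The event $\mathcal E$ that $E_{t-1}(\mu_{t-1}-f)\le b_t^2$ for all $t\le T$ has probability at least $1-\delta$.*

*(b) We have $\sum_t\sigma_{t-1}^2(x_t)\le4\lambda\gamma_T$. Hence at most $4\Gamma/\varepsilon^2$ rounds have $\beta\sigma(x_t)\ge\varepsilon$.*

Part (a) is the usual confidence ellipsoid divided by $\lambda$. It implies $\|\mu\|\le2b_t$.

**Lemma 2 (One round).** *Write $w=w(x,z)$ and $s_+=\max(s,0)$.*

*(a) We have $0\le G-(\kappa-\xi-\mu(z))_+\le\sigma(z)$, so $\theta\ge\kappa-\xi$. Also $|w|\sigma(z)\le\sigma(x)$.*

*(b) We have $\sigma(x)/(4+4a_+)\le\sigma^+(x)\le\sigma(x)$, and $\sigma^+(x)\ge0.6\,\sigma(x)$ if $a\le0$. Moreover, $\alpha(z)\ge\theta+\sigma^2(z)/(2+2G)$.*

*(c) On $\mathcal E$,*
$$f(x)+w\tilde G+\tfrac12\beta_t\tau(x)\le\alpha(x)\le f(x)+w\tilde G+2\beta_t\sigma(x).$$

*(d) $P_t(z)\ge P_{t-1}(z)+w(x_t,z)^2/(2\lambda)$.*

*Proof.* We have $m(a)\ge a_+$, $m(0)<1$ and $m'=1-v\in(0,1)$. So $m(a)\le a_++1$. Together with Cauchy–Schwarz, this gives (a).

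The truncated normal density is at most $1+a_+$, so $v(a)\ge1/(12(1+a_+)^2)$. Since $m$ is convex [14], $v(a)\ge v(0)=1-2/\pi>0.36$ for $a\le0$. Part (b) now follows from $\sigma^+\ge\sigma\sqrt{v(a)}$, $a_+\le G/\sigma(z)$ and $\beta_t\ge2$.

For (c), note that
$$\mu^+(x)-f(x)-w\tilde G=(\mu-f)(x)-w\,(\mu-f)(z).$$
On $\mathcal E$ this is at most $b_t\tau(x)$ in absolute value, and $\tau\le\sigma^+\le\sigma$.

For (d), the rank-one variance update gives the exact increment $w(x_t,z)^2/(\lambda+\tau^2(x_t))$. ∎

### A.1 Proof of the lower bound for the squared-exponential kernel in Theorem 1(i)

Let $k(x,y)=e^{-|x-y|^2/(2l^2)}$ and $Q=[0,3]^d$. The functions

$$e_j(x)=e^{-|x|^2/(2l^2)}\frac{x^j}{l^{|j|}\sqrt{j!}},\qquad j\in\mathbb N_0^d,$$

form an orthonormal basis of $\mathcal H$ [15].

Say that $F$ has *size* $M$ if it is entire, real on $\mathbb R^d$, and satisfies $|F(\zeta)|\le Me^{C|\zeta|^2}$ on $\mathbb C^d$. Sizes multiply under products, and differentiation changes them by a constant factor. Since $\sum_j|e_j(\zeta)|^2\le e^{2|\zeta|^2/l^2}$, every $h\in\mathcal H$ has size $\|h\|$. The coefficient matrix of $k_t$ in this basis is a contraction, so $k_t(\cdot,z)$ and $\sigma_t^2$ have size 1.

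**Lemma 3.** *Let $F$ have size $M\le T$.*

*(a) If $S\subset\mathcal X$ has measure at least $c$, then $F$ and its first two derivatives are bounded on $Q$ by $T^{o(1)}(\sup_S|F|+T^{-3})$.*

*(b) Some $h\in\mathcal H$ has $\|h\|\le MT^{o(1)}$ and $|h-F|\le T^{-3}$ on $Q$.*

*The $o(1)$ terms are uniform in $F$ and $S$.*

*Proof.* By Cauchy's estimates, the $j$th Taylor coefficient of $F$ at zero is at most $MC^{|j|}/\sqrt{j!}$. Let $p$ be the Taylor polynomial of degree $N=\lceil10\ln T/\ln\ln T\rceil$. Since $\sqrt{N!}=T^{5-o(1)}$ and $C^N=T^{o(1)}$, the function $F-p$ and its first two derivatives are at most $T^{-3}$ on $Q$.

The multivariate Remez inequality [16] states that $\sup_Q|p|\le(4d|Q|/|S|)^N\sup_S|p|$. Together with Markov's inequality for derivatives of polynomials, this proves (a).

For (b), truncate $F(x)e^{|x|^2/(2l^2)}$ in the same way and multiply by $e^{-|x|^2/(2l^2)}$. The result has at most $(N+1)^d$ nonzero coefficients in the basis $(e_j)$, each at most $MC^N$. ∎

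Fix a closed ball $U$ in the interior of $\mathcal X$ on which $f^*-f\ge c$. Fix $0<\varepsilon<\min(c_0,1)/6$. The next lemma holds whatever the past queries were.

**Lemma 4.** *In any round with $E(\mu-f)\le b_t^2$, the suggestions $z\in U$ for which $\max_{\mathcal X}\alpha\ge\kappa+T^{-6\varepsilon}$ form a set of measure at least $|U|/3$.*

*Proof.* Put $V=\sigma^2$, $\bar V=\max_{\mathcal X}V$ and $g=\kappa-\mu$. Both $G$ and the size of $g$ are polylogarithmic. Since $\bar V\ge1/(1+T)$, the term $T^{-3}$ in Lemma 3(a) is negligible below. It suffices to obtain $\max\alpha\ge\theta+2T^{-6\varepsilon}$.

By Lemma 3(a), the set $S_1=\{z\in U:V(z)<T^{-\varepsilon}\bar V\}$ has measure less than $|U|/3$. If $\bar V\ge T^{-4\varepsilon}$, then Lemma 2(b) gives $\alpha(z)\ge\theta+T^{-5\varepsilon-o(1)}$ on $U\setminus S_1$, and we are done.

Assume now that $\bar V<T^{-4\varepsilon}$. Then $\mu-f=o(1)$ on $\mathcal X$. Hence $\kappa=f^*+o(1)$, $0\le g\le C$ on $\mathcal X$, and $g\ge c$ on $U$. Define

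$$F=g\nabla V-2V\nabla g,\qquad S_2=\{z\in U:|F(z)|<T^{-\varepsilon}\bar V\}.$$

*Every $z\in U\setminus(S_1\cup S_2)$ succeeds.* By symmetry of the covariance, the gradient of $w(\cdot,z)$ at $z$ is $\nabla V(z)/(2V(z))$. Therefore

$$\nabla\mu^+(z)=\frac{F(z)+(G-g(z))\nabla V(z)}{2V(z)}.$$

Lemma 2(a) gives $|G-g(z)|\le\xi+\sigma(z)\le2T^{-2\varepsilon}$, and Lemma 3(a) gives $|\nabla V|\le T^{o(1)}\bar V$. So $|\nabla\mu^+(z)|\ge T^{-\varepsilon}/3$.

Since $|k_{t-1}(\cdot,z)|\le\bar V$ on $\mathcal X$, Lemma 3(a) also bounds the Hessian of $\mu^+$ by $T^{\varepsilon+o(1)}$. A step of length $T^{-3\varepsilon}$ from $z$ along the gradient stays in $\mathcal X$. It reaches a point where $\alpha\ge\mu^+\ge\theta+T^{-4\varepsilon}/4$.

*The set $S_2$ has measure less than $|U|/3$.* Suppose not. Then $|F|\le T^{-\varepsilon+o(1)}\bar V$ on $U$ by Lemma 3(a). Let $s\le C\bar V$ be the value of $V/g^2$ at the center of $U$. Because $\nabla(V/g^2)=F/g^3$, we get $|V-sg^2|\le T^{-\varepsilon+o(1)}\bar V$ on $U$. Lemma 3(a) extends this bound to $Q$. Evaluating it at a maximizer of $V$ on $\mathcal X$ gives $\bar V\le Cs$. Consequently,

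$$|g^2-V/s|\le T^{-\varepsilon/2}\quad\text{on }Q.\tag{3}$$

Since $f$ is analytic and nonconstant, we can fix $y\in Q$ with first coordinate at least 2 and $f(y)\ne f^*$. By (3), $V(y)\le T^{-4\varepsilon+o(1)}$, so $\mu(y)=f(y)+o(1)$. Thus $c\le|g(y)|\le C$, and (3) now gives $V(y)\le Cs$.

We contradict this with a test function. Fix an integer $n\ge2/\varepsilon$. By (3), $g^{2n}\le C(T^{-1}+V/s)$ on $\mathcal X$. Variances decrease over time, so Lemma 1(b) gives
$$\sum_{i<t}g(x_i)^{2n}\le C\Gamma/s.$$

Let $j=\lceil\sqrt{\ln T}\rceil$ and $\Psi(x)=(x^{(1)})^jg(x)^n$, where $x^{(1)}$ is the first coordinate. The inequality $|\zeta^{(1)}|^j\le\sqrt{j!}\,e^{|\zeta|^2/2}$ shows that $\Psi$ has size $T^{o(1)}$. Also $|\Psi|\le g^n$ on $\mathcal X$. Its approximant $h$ from Lemma 3(b) therefore satisfies

$$E(h)\le T^{o(1)}+C\Gamma/s\le C\Gamma/s,\qquad |h(y)|\ge c\,2^j,$$

where we used $1/s\ge cT^{4\varepsilon}$. By (2), $V(y)\ge c\,4^js/\Gamma$. Since $\Gamma$ is polylogarithmic, $4^j/\Gamma\to\infty$. This contradicts $V(y)\le Cs$. ∎

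Call a round a *hit* if $z_t$ lies in the set of Lemma 4, or if the hypothesis of that lemma fails. Given the past, a hit has probability at least $|U|/3$. By Azuma's inequality, there are at least $cT$ hits with probability $1-e^{-cT}$.

On $\mathcal E$, every hit has $z_t\in U$ and

$$T^{-6\varepsilon}\le w(x_t,z_t)G+\beta\sigma(x_t)\le T^{o(1)}\sigma(x_t)/\sigma(z_t).$$

Use $\sigma(z_t)\ge\min_U\sigma_T$, square, and sum over the hits. Lemma 1(b) then yields a point $z\in U$ with $P_T(z)\ge T^{1-13\varepsilon}$.

Finally, let $h$ approximate $f^*-f$ as in Lemma 3(b). By (2),

$$c\,T^{1-13\varepsilon}\le E_T(h)\le T^{o(1)}+2\sum_t(f^*-f(x_t))^2\le T^{o(1)}+4BR_T.$$

As $\varepsilon$ can be arbitrarily small, Theorem 1(i) follows. ∎

### A.2 Proof of the lower bound for Matérn kernels in Theorem 1(ii)

We use only that $\mathcal H$ is norm-equivalent to $H^{\nu+d/2}(\mathbb R^d)$ [17]. The proof therefore also covers anisotropic lengthscales.

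**Lemma 5.** *Let $\nu>0$ and $0<\eta<\min(\nu,1)$. The following hold with constants depending only on $k$ and $\eta$.*

*(a) Every open ball of radius $r\le1$ carries a bump $h$ with $0\le h\le1$ and $\|h\|^2\le Cr^{-2\nu}$, equal to 1 at the center and 0 outside the ball.*

*(b) Let $J$ be a segment of length $\ell\le1$, with $\ell^{2\nu}\le q$ and $\sigma^2\le4q$ on $J$. For $x,y$ on the line through $J$ and within distance $\ell$ of $J$,*
$$D^2(x,y)\le Aq\,(|x-y|/\ell)^{2\eta}.$$

*(c) A ball of radius $r\le 1$ with $r^\nu\le c\varepsilon$ contains at most $C\lambda\varepsilon^{-2}\ln T$ queries with $\sigma_{t-1}(x_t)\ge\varepsilon$.*

*(d) For $\lambda\le T$, we have $\gamma_T\le C(T/\lambda)^{d/(2\nu+d)}\ln T$, the exponent of [19].*

*Proof.* Part (a) follows by rescaling a fixed smooth bump.

For the rest, combine the fractional Bramble–Hilbert lemma [18], Sobolev embedding and scaling. For a ball $\mathcal B$ of radius $r\le2$, they give a bounded linear map $\Pi$ from $\mathcal H$ to the polynomials of degree less than $\nu+d/2$, such that

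$$\sup_{\mathcal B}|h-\Pi h|+r^\eta\,[h-\Pi h]_{C^\eta(\mathcal B)}\le Cr^\nu\|h\|.\tag{4}$$

For (b), let $E(h)\le1$ and take the ball of radius $3\ell/2$ concentric with $J$. By (2) and (4), $|\Pi h|\le C\sqrt q$ on $J$. Along the line, $\Pi h$ is a univariate polynomial of bounded degree. Its derivative is therefore at most $C\sqrt q/\ell$ inside the ball. With (4), this gives $|h(x)-h(y)|\le C\sqrt q\,(|x-y|/\ell)^\eta$. Take the supremum over $h$.

For (c) and (d), write $k=k'+k''$, where $k''$ is the reproducing kernel of $\ker\Pi$. Then $k'$ has bounded rank, and $k''(x,x)\le Cr^{2\nu}$ on $\mathcal B$. So any $n\le T$ points of $\mathcal B$ satisfy

$$\ln\det(I+K/\lambda)\le C\ln T+Cnr^{2\nu}/\lambda.$$

For the queries in (c), deleting the other observations only increases variances. The left side is then at least $n\varepsilon^2/(2\lambda)$, which proves (c). For (d), cover $\mathcal X$ by $Cr^{-d}$ balls with $r=(\lambda/T)^{1/(2\nu+d)}$ and use subadditivity of the log-determinant. ∎

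Now let $\nu>1/2$ and fix $\eta\in(1/2,\min(\nu,1))$. Choose an integer $N_1$ with $N_1^{2\eta-1}\ge32A$. Shrink $U$ to a ball in $\mathcal X$ whose center $z_0$ has gap $\Delta=f^*-f(z_0)>0$, and on which $f$ oscillates by at most $\Delta/(32N_1)$. Let its radius be $4\rho$, and put $P_0=\beta^2\ln T$.

The agent has three phases. It first lets the learner find the optimum. It then creates one point of low variance in $U$. Finally, it keeps halving the variance on a shrinking segment. We work on $\mathcal E$ throughout.

**Phase 0: harmless advice.** For $t\le T/2$, suggest a maximizer of $\mu$. Then $a\le0$, so Lemma 2(a,b) and $\beta_t\ge2b_t+2$ give

$$f(x)+0.1\beta_t\sigma(x)\le\alpha(x)\le\alpha(x_t)\le f(x_t)+2\beta_t\sigma(x_t)\qquad(x\in\mathcal X).\tag{5}$$

By Lemma 1(b), some $t\in(T/4,T/2]$ has $\beta\sigma(x_t)=o(1)$. For this $t$, (5) gives $f(x_t)\ge f^*-o(1)$ and $\beta\sigma\le C$ on $\mathcal X$. Variances only decrease. Hence, in all later rounds and for every $z\in U$,

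$$\sup_{\mathcal X}\beta\sigma\le C,\qquad\kappa\ge f^*-o(1),\qquad G\le C,\qquad\Delta/2\le\tilde G\le C.\tag{6}$$

**Two counting bounds.** All later suggestions lie in $U$. Define the *work* of such a round as $\min\{w(x_t,z_t)^2,1\}$, and let $W$ be the total work so far.

Suppose that $x_t\in U$ and $\beta\sigma(x_t)\le\Delta/10$. By (5), this cannot happen in Phase 0. In later rounds, $\alpha(x_t)\ge\theta$ and Lemma 2(c) give $w(x_t,z_t)\tilde G\ge\tilde G-\Delta/4$. So $w(x_t,z_t)\ge1/2$. Lemma 5(c) counts the remaining queries, and we obtain:

> **(A)** A ball inside $U$ whose radius satisfies $\beta r^\nu=o(1)$ contains at most $4W+C\lambda P_0$ of the queries made so far.

Call a round *$\varepsilon$-effective* if $\max\alpha\ge\theta+\varepsilon$, where $3\xi\le\varepsilon\le1$. In such a round, $w(x_t,z_t)G+\beta\sigma(x_t)\ge2\varepsilon/3$. So either $\beta\sigma(x_t)\ge\varepsilon/3$, or the work is at least $c\varepsilon^2$ by (6). Lemma 1(b) gives:

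> **(B)** After Phase 0, at most $C(W+\Gamma)/\varepsilon^2$ of the rounds so far are $\varepsilon$-effective.

We verify effectiveness through the following form of Lemma 2(c):

$$\alpha(x)-\theta\ge f(x)-f(z)+(w(x,z)-1)\tilde G+\tfrac12\beta_t\tau(x).\tag{7}$$

**Phase 1: creating a point of low variance.** Let $U'$ be the closed ball of radius $2\rho$ about $z_0$. While $\max_{U'}P<P_0$, suggest a maximizer $z$ of $P$ on $U'$. By Lemma 2(d), $W\le2\lambda P_0+1$ throughout this phase.

We claim that every round of the phase is $(\ln T)^{-C}$-effective. If $\beta\le(\ln T)^{2\nu/\eta}$, this follows from Lemma 2(b), since $\alpha(z)-\theta\ge c/P_0$.

Otherwise, put $r=P_0^{-1/(2\nu)}$ and take $x'\in U'$ at distance $r$ from $z$. By (A), the bump of radius $r$ about $x'$ has energy at most $CP_0$. Hence $D(x',z)\ge cP_0^{-1/2}$. By continuity, some $x$ between $z$ and $x'$ has $D:=D(x,z)=c_1\beta/P_0$, where $c_1$ is a small constant. Note that $D\le\sigma(z)$.

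Write $w=w(x,z)$. Since $\sigma(x)\ge\sigma(z)$, identity (1) gives

$$w-1\ge-\frac{D^2}{2\sigma^2(z)}\ge-\frac{D}{2\sigma(z)}.$$

We also have $D^2=\tau^2(x)+(w-1)^2\sigma^2(z)$. So either $\tau(x)\ge D/2$, or $w-1\ge D/(2\sigma(z))\ge c\beta D$. In both cases, (6) and $\beta_t\ge\beta/4$ give

$$(w-1)\tilde G+\tfrac12\beta_t\tau(x)\ge c\beta D-CP_0D^2\ge c/\ln T,$$

provided $c_1$ is small enough. Meanwhile $|f(x)-f(z)|\le Cr^\eta\le C(\ln T)^{-2}$. The claim follows from (7).

By (B) and $\lambda P_0\le3\Gamma\ln T$, Phase 1 ends after $o(T)$ rounds. It leaves a point $u\in U'$ with $\sigma^2(u)\le1/P_0$.

**Phase 2: halving the variance.** Fix a line through $u$ and identify it with $\mathbb R$. The point $u$ now serves as a movable pointer. Let $L\ge2$ be an integer chosen below, and choose an integer $N_2$ with $N_2^{2\eta-1}\ge2AL$.

The agent runs stages $q=1,\frac12,\frac14,\dots$, with $\ell=\rho\,q^{1/(2\nu)}$. Stage $q$ starts from the invariant

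$$\sigma^2\le q\quad\text{on }[u-\ell,u],\tag{8}$$

which is trivial for $q=1$. Each stage has two steps.

- **Sharpen.** Repeat the following while $\sigma^2(u)>q/8$. If $\sigma^2(u+\ell/N_2)\le\sigma^2(u)+q/(LN_2)$, move $u$ to $u+\ell/N_2$ without using a round. Otherwise suggest $u$.
- **Spread.** Put $u_i=u-i\ell/N_1$. For $i=1,\dots,N_1$ in turn, suggest $u_{i-1}$ as long as $\sigma^2(u_i)>(1+i/N_1)\,q/8$.

If a stage reaches $LN_2$ moves, the agent aborts and suggests $z_0$ thereafter. We show below that this does not happen.

The Sharpen step is empty while $q\ge8/P_0$. The pointer therefore travels at most $\sum_{q<8/P_0}L\ell=o(1)$ in total. In particular, the ball of radius $\rho$ about it stays inside $U$.

*Analysis of Sharpen.* There are at most $LN_2$ moves, so $\sigma^2(u)\le2q$ throughout. Suppose $\sigma^2\le4q$ on $[u-\ell,u]$. Lemma 5(b) gives

$$D^2(x,u)\le AqN_2^{-2\eta}\le\frac{q}{2LN_2}\le\frac q4\qquad\text{for }x\in[u,u+\ell/N_2].$$

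On this interval, $\sigma(x)\le\sigma(u)+D(x,u)\le2\sqrt q$. By induction, $\sigma^2\le4q$ on the initial segment and along the entire path of the pointer in this stage.

When $u$ is suggested, (1) gives $w(u+\ell/N_2,u)\ge1+1/(8LN_2)$. Here $\ell=o(1)$, so by (6) and (7) the round is $c$-effective.

Before each move or suggestion, $P(u)<8/q$. A move lowers the pointer's precision by at most $(8/q)^2\cdot q/(LN_2)$. All moves together thus lower it by at most $64/q$. By Lemma 2(d), the work of this step is at most $144\lambda/q+1$. This bound does not depend on $L$ or $N_2$.

*Analysis of Spread.* By Lemma 5(b), points of $[u-\ell,u]$ at distance at most $\ell/N_1$ have $D^2\le q/(32N_1)$. When $u_{i-1}$ is suggested, we have

$$\sigma^2(u_i)-\sigma^2(u_{i-1})\ge\frac q{8N_1},\qquad\sigma^2(u_{i-1})\le\frac q4.$$

So (1) gives $w(u_i,u_{i-1})\ge1+1/(8N_1)$. By (7) and the choice of $U$, $\alpha(u_i)-\theta\ge\Delta/(32N_1)$. The round is therefore $c$-effective.

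In such a round, $\sigma(u_{i-1})\ge\sqrt{q/8}-\sqrt{q/32}=\sqrt{q/32}$. By Lemma 2(d), the work of this step is at most $N_1(64\lambda/q+1)$.

When the step ends, $\sigma\le\sqrt{q/4}+\sqrt{q/32}\le\sqrt{q/2}$ on $[u-\ell,u]$. This establishes (8) for the next stage.

Summing over Phase 1 and the stages so far, at every moment of stage $q$ we have

$$W\le C\lambda(P_0+1/q),\tag{9}$$

with $C$ independent of $L$ and $N_2$.

*The agent never aborts.* Suppose stage $q$ reaches $LN_2$ moves. Then $q<8/P_0$, and $\sigma^2\le4q$ on a segment of length $L\ell$.

Choose $r=C'q^{1/(2\nu)}$ so that bumps of radius $r$ have $\|h\|^2\le1/(8q)$. By (2), each ball of radius $r$ centered on the segment contains at least $\lambda/(8q)$ queries. There are at least $L\ell/(2r)=cL$ disjoint such balls.

All of them lie in one ball inside $U$ of radius $L\ell+r$, and $\beta(L\ell+r)^\nu=O((\ln T)^{-1/2})$. By (A) and (9), that ball contains at most $C\lambda/q$ queries. Thus $cL\le C$, with both constants independent of $L$. Fixing $L$ large enough gives a contradiction.

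**Conclusion.** Only finitely many stages can be completed, because $\sigma^2\ge1/(1+T)$. Let $q$ be the stage containing round $T$.

Phase 2 has at least $T/3$ rounds, all $c$-effective. Since $\Gamma=o(T)$, (B) gives $W\ge cT$. Since $\lambda P_0=o(T)$, (9) then gives $\lambda/q\ge cT$.

The pointer satisfies $\sigma_T^2(u)\le2q$. Apply (2) to the bump of radius $\rho$ about $u$:

$$\#\{t:x_t\in U\}\ge\lambda\Big(\frac1{2q}-C\Big)\ge cT.$$

Each of these queries has regret at least $\Delta/2$. ∎

### A.3 Proof of the regret bound for Dirichlet kernels in Theorem 2(i)

**Lemma 6.** *For a Dirichlet kernel and any data, $0\le w(x,z)\le1$. Moreover, for every $\phi\in\mathcal H$,*
$$w(x,z)\,(\phi(x)-\phi(z))\le\|\phi\|\,\sigma(x).$$

*Proof.* Write $w=w(\cdot,z)$. Clipping $w$ to $[0,1]$ preserves its value at $z$ and does not increase $E$. Since the minimizer is unique, $0\le w\le1$.

For the second claim, assume $s=\phi(x)-\phi(z)>0$. Define

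$$F(y)=\min\{1,(y-\phi(z))_+/s\},\qquad\psi=F\circ\phi-F(0).$$

Then $\|\psi\|\le\|\phi\|/s$. Put $r=1-F(0)\ge0$, $g=w+\psi$, and

$$h=(g-r)_+=(w+F\circ\phi-1)_+\in\mathcal H.$$

This function satisfies $0\le h\le w$, $h(z)=0$ and $h(x)=w(x)$.

For every $\varepsilon>0$ we have $g-h=\min\{g-h+\varepsilon h,\,r\}$. The Dirichlet property gives $\|g-h\|\le\|g-h+\varepsilon h\|$. Letting $\varepsilon\to0$ yields $\|h\|^2\le\langle g,h\rangle$.

Let $E(\cdot,\cdot)$ be the bilinear form of $E$. Using $h^2\le wh$ and $E(w,h)=h(z)/\sigma^2(z)=0$, we obtain

$$E(h)\le E(w,h)+\langle\psi,h\rangle\le\|\psi\|\sqrt{E(h)}.$$

By (2), $w(x)=h(x)\le\sigma(x)\|\phi\|/s$. ∎

Work on $\mathcal E$. Since $w\ge0$, we have $\mu^+\ge\mu$, and so $\alpha(x_t)\ge\kappa$.

We first show that $\alpha\ge f$. If $a\le b_t$, Lemma 2(b) and $\beta_t\ge4(b_t+1)^2$ give $\alpha\ge\mu+b_t\sigma\ge f$. If $a>b_t$, then $G\ge b_t\sigma(z)$, so $\tilde G\ge0$ and Lemma 2(c) applies.

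Next, Lemma 2(a) gives
$$\alpha(x)\le\mu(x)+w\,(\kappa-\xi-\mu(z))_++(\beta_t+1)\sigma(x).$$
When the positive part is nonzero, the first two terms equal
$$(1-w)\mu(x)+w(\kappa-\xi)+w(\mu(x)-\mu(z)).$$
Apply Lemma 6 with $\phi=\mu$ and $\|\mu\|\le2b_t$. In either case,

$$\alpha(x)\le\max\{\mu(x),\kappa-\xi\}+2\beta\sigma(x).$$

Suppose $2\beta\sigma(x_t)<\xi$. Since $\alpha(x_t)\ge\kappa$, the maximum at $x=x_t$ must be $\mu(x_t)$. Hence $f^*\le\alpha(x_t)\le f(x_t)+3\beta\sigma(x_t)$. By Lemma 1(b) and Cauchy–Schwarz, these rounds cost at most $6\sqrt{T\Gamma}$. There are at most $16\Gamma/\xi^2$ other rounds, each costing at most $2B$. ∎

### A.4 Proof of the regret bound for the noisy rule in Theorem 2(ii)

We treat the pseudo-observation as one corrupted sample, in the spirit of [6]. On $\mathcal E$ we have $\mu(z)\le\theta\le\kappa+1$, so $|\theta-f(z)|\le2B+b_t+1$.

The function $\bar\mu$ minimizes $h\mapsto E(h-\mu)+(h(z)-\theta)^2/\lambda$. The quadratic part of this objective is the energy $\bar E$ of the augmented data. Evaluating the objective at $f$ gives
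$$\bar E(f-\bar\mu)\le b_t^2+(2B+b_t+1)^2\le\beta_t^2.$$

Thus $|\bar\mu-f|\le\beta_t\bar\sigma$. Since $\bar\sigma\le\varsigma\le\sigma$, we get $f^*-f(x_t)\le2\beta\sigma(x_t)$. Summing with Lemma 1(b) completes the proof. ∎

### A.5 Proof of Corollary 3

For $d=1$, the squared Matérn norm is proportional to $\int(\omega_0^2+\omega^2)^s|\hat h(\omega)|^2d\omega$, where $s=\nu+\frac12$ and $\omega_0>0$. For $s=1$, this is a multiple of $\int(\omega_0^2h^2+h'^2)$.

For $s<1$, use $y^s=c_s\int_0^\infty(1-e^{-ry})r^{-1-s}dr$. By Plancherel's theorem, the squared norm is a positive mixture over $r$ of the forms

$$(1-e^{-r\omega_0^2})\int h^2+\tfrac12e^{-r\omega_0^2}\iint(h(x)-h(y))^2\varphi_r(x-y)\,dx\,dy,$$

where $\varphi_r$ is the heat kernel. None of these forms increases when $h$ is replaced by $F\circ h$, for $F$ 1-Lipschitz with $F(0)=0$. So $k$ is a Dirichlet kernel whenever $\nu\le1/2$.

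With the stated tuning, Lemma 5(d) gives $\gamma_T\le C\lambda\ln T$. Hence $\beta=O(\ln T)$ and $\Gamma=O(T^{1/(\nu+1)}\ln^3T)$, so $\xi$ is polynomially small. Assumption 2 follows from $\gamma_T\le4\gamma_{\lceil T/4\rceil}$.

For $\nu\le1/2$, Theorem 2(i) gives $R_T\le(6+32B)\sqrt{T\Gamma}$. For $\nu>1/2$, Theorem 1(ii) applies. ∎
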